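\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\corr}{cor}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Frequency-Resolved Optical Gating Recovery Is NP-Hard to Approximate in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
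\maketitle

\begin{abstract}
Frequency-resolved optical gating (FROG) characterizes an ultrashort pulse through the spectrogram of the pulse gated by itself. This trace determines almost every bandlimited pulse, and many algorithms invert it well in practice, but none is known to work efficiently for every pulse. We prove that no such algorithm exists in the standard discrete periodic model of second-harmonic FROG, if it must tolerate inverse-polynomial noise, unless P$\,=\,$NP. Fix any $C$ and $\varepsilon>0$. Given the complete trace of a bandlimited pulse of length $N$, with relative amplitude error at most $N^{-C}$, it is NP-hard to find any pulse that fits the data with relative amplitude error at most $1-\varepsilon$. This threshold is optimal, because the zero pulse has error one. The result extends to every fixed delay step and to the smoothed amplitude objective with any smoothing parameter. For complete traces, it also excludes polynomial-time initializations that always have constant correlation with the pulse, up to ambiguities. In contrast, every consistent phase retrieval problem with a known linear measurement map can be efficiently fitted with relative error below $0.47$. Our results are asymptotic and concern worst-case pulses.
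\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{ltrashort} laser pulses are too brief to be recorded directly, and measuring them leads to phase retrieval problems \cite{trebino,survey}. A standard technique is frequency-resolved optical gating (FROG). In its second-harmonic version, the pulse is multiplied by a delayed copy of itself, and the power spectrum of the product is recorded for a range of delays. The resulting array is the \textit{FROG trace}. This paper studies the computational cost of inverting it.

The trace carries enough information. It determines almost every bandlimited pulse up to trivial ambiguities, even when most delays are omitted \cite{bse,bee}. Many inversion methods are available, including generalized projections \cite{delong}, their principal-component variant \cite{kane}, and ptychographic iterations \cite{sidorenko}. All of them can stagnate, and much effort has gone into making them reliable. The multi-grid approach of \cite{rana}, for example, is reported to succeed on every pulse in large simulated families.

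Guarantees have been harder to obtain. Pinilla, Bendory, Eldar and Arguello \cite{pbea} proposed a spectral initialization followed by stochastic gradient steps on a smoothed amplitude least-squares objective. Their analysis concerns convergence to a critical point, and it assumes that the iterates already have a small trace error. More recently, Pinilla \cite{frogx} gave conditions under which a convex program recovers the pulse. That program requires an anchor which admits a dual certificate. In both cases the theory starts from a good estimate. It is therefore natural to ask whether some efficient procedure always produces one.

We show that the answer is negative unless P$\,=\,$NP. Theorem~\ref{thm:main} states that it is NP-hard to distinguish an array that lies within relative error $N^{-C}$ of the trace of a bandlimited pulse from an array that no pulse fits with relative error $1-\varepsilon$. Here $C$, $\varepsilon$ and the delay step are arbitrary constants, and the error is the amplitude error used in \cite{pbea}, with or without smoothing. Thus, in the worst case, an efficient algorithm cannot appreciably improve on returning zero. Theorem~\ref{thm:init} gives the consequences for initialization from complete traces, and shows that the small perturbation of the data can be ordinary Gaussian noise. Ambiguities do not explain these results, since the algorithm may return any pulse that fits the data.

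To our knowledge, no NP-hardness result was previously available for FROG. Exact solution is known to be NP-hard for real phase retrieval from few measurements \cite{fickus}, and for Fourier intensity fitting with a binary phase mask \cite{mask}. In FROG, the measurement map is fixed, the complete trace is highly redundant, and the unknown is an unconstrained complex vector. Moreover, the conclusion of Theorem~\ref{thm:main} is unavailable for any known linear measurement map. In that setting, a semidefinite relaxation fits consistent data with relative error below $0.47$ \cite{phasecut,szy}; see Section~\ref{sec:main}. Gating a pulse by itself therefore changes the complexity of the problem.

The proof encodes a constraint satisfaction problem in an analogue of FROG over the group $\F_2^d$, amplifies the gap by tensor powers, and transfers the result to ordinary pulses. Several of its tools come from other fields. The binary trace is the Bell sampling distribution of quantum information \cite{montanaro}. The encoding uses a small Kerdock family of quadratic forms \cite{kerdock} and random hyperplane rounding \cite{gw}. The amplification is inspired by the product test of Harrow and Montanaro \cite{hm}. It uses a conditioning argument in the style of \cite{bh} and an induction in the style of \cite{sw}. Dimension-free bounds related to our Lemma~\ref{lem:mono}, for symmetric states, appear in \cite{jwx,miyamoto}. The transfer combines the comb encoding of Gottesman, Kitaev and Preskill \cite{gkp} with lattice sampling on hyperbolic crosses \cite{kammerer}. We prove the statements that we need from these tools. The only hardness result that we import is Proposition~\ref{prop:split}.

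Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the main results. Section~\ref{sec:reduction} presents the three stages of the reduction and derives the theorems from them. Section~\ref{sec:conclusion} discusses what remains open. The three stages are proved in the appendices.

Throughout, $\ee(t):=e^{2\pi it}$, $\TT:=\mathbb{R}/\Z$, and $\F_2,\F_4$ are the fields with two and four elements. The symbols $(\cdot)^H$, $\otimes$ and $\|\cdot\|_\Fr$ stand for the conjugate transpose, the tensor product and the Frobenius norm, and $\one_K$ is the indicator of a set $K$. Moduli and square roots of arrays are taken entrywise. A \textit{density matrix} is a positive semidefinite matrix of trace one. Pulses and their traces are set in boldface.

\section{Problem Formulation}
\label{sec:problem}

Let $N=LR$, where $L$ is the delay step and $R$ is the number of delays. The FROG trace of an $N$-periodic pulse $\bx\in\CC^N$ is
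\begin{equation}
\bZ_{\bx}[p,k]:=\left|\sum_{n=0}^{N-1}\bx[n]\bx[n+pL]\,\ee(-nk/N)\right|^2,
\label{eq:trace}
\end{equation}
for $0\le p<R$ and $0\le k<N$. The trace is \textit{complete} when $L=1$. We call $\bx$ \textit{bandlimited} if its discrete Fourier transform is supported on at most $N/2$ cyclically consecutive frequencies.

The input of the recovery problem is a nonzero $R\times N$ array $\bZ$ of nonnegative rational numbers. For a candidate $\bz\in\CC^N$ and a smoothing parameter $\mu\ge0$, put
\begin{equation}
\err_\mu(\bZ,\bz):=\frac{\big\|\sqrt{\bZ_{\bz}+\mu^2}-\sqrt{\bZ}\big\|_\Fr}{\big\|\sqrt{\bZ}\big\|_\Fr}.
\label{eq:err}
\end{equation}
The quantity $\err_0$ is the relative error by which success is measured in \cite{pbea}. Up to normalization, $\err_\mu^2$ is the objective minimized there. Note that $\err_0(\bZ,\mathbf{0})=1$.

\begin{definition}
The array $\bZ$ is a \textit{$C$-accurate trace} of $\bx$ if $\err_0(\bZ,\bx)\le N^{-C}$.
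\end{definition}

Let $\corr_\mu(\bZ,\bz)$ be the cosine of the angle between $\sqrt{\bZ}$ and $\sqrt{\bZ_\bz+\mu^2}$, taken to be zero if the latter array vanishes. Projecting onto a line gives
\begin{equation}
\err_\mu(\bZ,\bz)^2\ge1-\corr_\mu(\bZ,\bz)^2.
\label{eq:errcor}
\end{equation}

The next definition describes a very weak goal for an initialization.

\begin{definition}
A vector $\bz\ne\mathbf{0}$ is an \textit{$\varepsilon$-informative} estimate of $\bx\neq\mathbf{0}$ if either $\err_0(\bZ_\bx,\bz)\le1-\varepsilon$, or $|\bz^H\bx'|\ge\varepsilon\|\bz\|_2\|\bx'\|_2$ for some $\bx'$ with the same trace as $\bx$.
\end{definition}

We reduce from \textit{set splitting}. An instance is a list of $m$ sets, each consisting of four variables, such that every variable lies in at least one and at most three sets. An assignment of signs to the variables satisfies a set if its four signs sum to zero. The instance is \textit{$\gamma$-unsatisfiable} if every assignment fails on at least $\gamma m$ sets.

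\begin{proposition}[{\cite{guruswami}, \cite[Lemma 3.2]{sz}}]
\label{prop:split}
There is a constant $\gamma>0$ for which it is NP-hard to distinguish satisfiable instances of set splitting from $\gamma$-unsatisfiable ones.
\end{proposition}

\section{Hardness of Recovery}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Fix integers $L,C\ge1$ and a real number $\varepsilon\in(0,1)$. Given $\bZ$, it is NP-hard to distinguish between the following two cases:
\begin{enumerate}
\item $\bZ$ is a $C$-accurate trace of a bandlimited pulse;
\item $\err_\mu(\bZ,\bz)>1-\varepsilon$ for all $\bz\in\CC^N$ and all $\mu\ge0$.
\end{enumerate}
Consequently, in the first case it is NP-hard to find $\bz$ and $\mu$ with $\err_\mu(\bZ,\bz)\le1-\varepsilon$.
\end{theorem}
\begin{proof}
See Section~\ref{sub:proofs}.
\end{proof}

When $R\ge4$, almost all pulses with a given band of at most $N/2$ frequencies are determined by their traces, up to trivial ambiguities \cite{bee}. The pulse in the first case may be required to be one of these. Indeed, it suffices to apply the theorem with $C+1$ and perturb the pulse slightly within its band.

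\begin{theorem}
\label{thm:init}
Let $L=1$ and fix an integer $C\ge1$. Suppose that a polynomial-time algorithm returns an $\varepsilon$-informative estimate of $\bx$ whenever it receives a $C$-accurate trace of a bandlimited pulse $\bx$.
\begin{enumerate}
\item If $\varepsilon\in(0,1)$ is a constant, then P$\,=\,$NP.
\item If $\varepsilon=2^{-(\log_2N)^{1-\delta}}$ for a constant $\delta\in(0,1)$, then every problem in NP can be solved in quasi-polynomial time.
\end{enumerate}
Suppose instead that the algorithm may be randomized, and that it succeeds with probability at least $2/3$, for each unit-norm bandlimited $\bx$, when it receives $\bZ_\bx$ plus independent centered Gaussian noise of standard deviation $N^{-C}$ per entry, rounded to polynomially many bits. Then NP has bounded-error randomized algorithms that run in polynomial time in case 1), and in quasi-polynomial time in case 2).
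\end{theorem}
\begin{proof}
See Section~\ref{sub:proofs}.
\end{proof}

For comparison, consider data $\mathbf{b}=|\mathbf{A}\bx|$ with a known complex matrix $\mathbf{A}$. This includes FROG with a known gate, ptychography with a known probe, and two-dimensional Fourier phase retrieval. Let $\mathbf{P}$ be the orthogonal projection onto the range of $\mathbf{A}$. As in \cite{phasecut}, fitting $\mathbf{b}$ amounts to maximizing $\|\mathbf{P}\operatorname{diag}(\mathbf{b})\mathbf{u}\|_2^2$ over vectors $\mathbf{u}$ with unimodular entries. A positive semidefinite form can be maximized over such vectors within a factor arbitrarily close to $\pi/4$ in randomized polynomial time \cite{szy}. The resulting relative error is at most about $\sqrt{1-\pi/4}<0.47$, for every $\mathbf{A}$ and every $\bx$. By Theorem~\ref{thm:main}, attaining any constant below one is NP-hard for FROG.

\section{The Reduction}
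\label{sec:reduction}

\subsection{A Binary Model of FROG}

Let $G=\F_2^d$. For $y,z\in\CC^G$ and $k,\xi\in G$, define
\begin{equation}
\B(y,z)(k,\xi):=2^{-d/2}\sum_{j\in G}y(j)z(j+k)(-1)^{j\cdot\xi}.
\label{eq:B}
\end{equation}
The array $|\B(x,x)|^2$ is the analogue of \eqref{eq:trace} with the Walsh transform in place of the Fourier transform. For $a=(k,\xi)$ we can write $\B(y,z)(a)=b_a^H(y\otimes z)$, where the vectors $b_a$ form an orthonormal basis of $\CC^G\otimes\CC^G$. In particular, $\|\B(y,z)\|_2=\|y\|_2\|z\|_2$. Exchanging the two tensor factors multiplies $b_{(k,\xi)}$ by $(-1)^{k\cdot\xi}$.

\begin{definition}
A \textit{target} of order $d$ is a probability distribution $q$ on $G\times G$ such that $q(k,\xi)=0$ whenever $k\cdot\xi=1$. It is \textit{realizable} if $q=|\B(x,x)|^2$ for a unit vector $x$. Its \textit{value} is
\begin{equation}
\val(q):=\max_{\rho,\sigma}\sum_a\sqrt{q(a)\;b_a^H(\rho\otimes\sigma)b_a},
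\label{eq:val}
\end{equation}
where $\rho$ and $\sigma$ range over the density matrices on $\CC^G$.
\end{definition}

The value lies in $(0,1]$, and it equals one for realizable targets. The product distribution $q^{\otimes n}$ is a target of order $nd$. It is realized by $x^{\otimes n}$ when $q$ is realized by $x$.

\subsection{The Three Stages}

The first stage creates a small gap. Its main difficulty is that the reduction must write down the entire trace of a signal that encodes a satisfying assignment, without knowing the assignment.

\begin{proposition}
\label{prop:base}
There are a constant $\beta\in(0,1)$ and a polynomial-time map from set splitting instances with $m$ sets to rational targets $q$ of order $d=\Theta(\log m)$ with the following properties. If the instance is satisfiable, then $q$ is realizable. If it is $\gamma$-unsatisfiable, then $\val(q)\le\beta$.
\end{proposition}
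\begin{proof}
See Appendix~\ref{app:base}.
\end{proof}

The second stage drives the value to zero. A signal fitted to $q^{\otimes n}$ need not be a tensor product, so this does not follow from the definition. The zeros of a target at $k\cdot\xi=1$ are what make it true, and they are the reason for working over $\F_2^d$.

\begin{proposition}
\label{prop:amp}
Let $\beta\in(0,1)$, and let $q$ be a target of order $d$ with $\val(q)\le\beta$.
\begin{enumerate}
\item For every $\eta>0$ there is an integer $n$, depending only on $\beta$ and $\eta$, such that $\val(q^{\otimes n})\le\eta$.
\item There are $c,d_0>0$, depending only on $\beta$, such that $\val(q^{\otimes n})\le\exp(-cn/d^4)$ for all $n$, provided $d\ge d_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:amp}.
\end{proof}

The third stage returns to the model \eqref{eq:trace}, with only a polynomial increase in size.

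\begin{proposition}
\label{prop:transfer}
Fix integers $L,C\ge1$. From a rational target $q$ of order $D$, given as a table, one can compute in polynomial time a length $N=LR$ with $2^D\le N\le2^{O(D)}$, and an input array $\bZ$, such that:
\begin{enumerate}
\item if $q$ is realizable, then $\bZ$ is a $C$-accurate trace of a unit-norm bandlimited pulse;
\item for all $\bz\in\CC^N$ and $\mu\ge0$,
\begin{equation*}
\corr_\mu(\bZ,\bz)=O\big(\val(q)^{1/4}+2^{-D}\big).
\end{equation*}
\end{enumerate}
The implied constants depend only on $L$ and $C$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

\subsection{Proofs of the Theorems}
\label{sub:proofs}

By taking disjoint copies of an instance, we may assume that $m$ exceeds any given constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Construct $q$ by Proposition~\ref{prop:base}. Choose a small constant $\eta$, take $n$ from part 1) of Proposition~\ref{prop:amp}, and apply Proposition~\ref{prop:transfer} to $q^{\otimes n}$. Since $D=nd=\Theta(\log m)$, this takes polynomial time. A satisfiable instance produces a $C$-accurate trace of a bandlimited pulse. A $\gamma$-unsatisfiable instance produces an array with
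\begin{equation}
\sup_{\bz,\mu}\corr_\mu(\bZ,\bz)\le\varepsilon^2/4,
\label{eq:nocase}
\end{equation}
if $\eta$ is small and $m$ is large. By \eqref{eq:errcor}, this array is in the second case. Proposition~\ref{prop:split} gives the first claim. The second follows because $\err_\mu$ can be evaluated efficiently, to enough accuracy to separate $1-\varepsilon$ from $(1-\varepsilon^4/16)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
We first check that an $\varepsilon$-informative estimate satisfies $\corr_0(\bZ_\bx,\bz)\ge\varepsilon^2$. If $\err_0(\bZ_\bx,\bz)\le1-\varepsilon$, this follows from \eqref{eq:errcor}. For the other alternative, note that when $L=1$ the array inside the modulus in \eqref{eq:trace} is $\sqrt N$ times a unitary image of $\bx\otimes\bx$. Taking entrywise moduli cannot decrease the modulus of an inner product. Hence
\begin{equation*}
\corr_0(\bZ_{\bx'},\bz)\ge\frac{|\bz^H\bx'|^2}{\|\bz\|_2^2\|\bx'\|_2^2}\ge\varepsilon^2 .
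\end{equation*}
Replacing $\bZ_\bx$ by a $C$-accurate trace changes the cosine by at most $2N^{-C}$, which is below $\varepsilon^2/4$ for large $N$.

Now run the algorithm, within its time bound, on the array $\bZ$ constructed above, and evaluate $\corr_0(\bZ,\bz)$ for its output. The result is at least $3\varepsilon^2/4$ for a satisfiable instance. For a $\gamma$-unsatisfiable instance, either there is no valid output or \eqref{eq:nocase} applies. This proves 1).

For 2), take $n=d^r$, where the integer $r$ satisfies $r-4>(1-\delta)(r+1)$. Then $\log N=\Theta(d^{r+1})$, so $N$ is quasi-polynomial in $m$. For a $\gamma$-unsatisfiable instance, part 2) of Proposition~\ref{prop:amp} and Proposition~\ref{prop:transfer} bound the cosine by $\exp(-\Omega(d^{r-4}))$. Thus \eqref{eq:nocase} holds for large $m$, and the same test applies.

For Gaussian noise, run the reduction with $C+2$ in place of $C$, and add the noise to $\bZ$. In the satisfiable case,
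\begin{equation*}
\|\bZ-\bZ_\bx\|_\Fr\le\|\sqrt\bZ-\sqrt{\bZ_\bx}\|_\Fr\,\|\sqrt\bZ+\sqrt{\bZ_\bx}\|_\Fr,
\end{equation*}
which is $O(N^{-C-1})$. The noisy versions of $\bZ$ and $\bZ_\bx$ are therefore at total variation distance $O(1/N)$. The test, evaluated against $\bZ$, accepts a satisfiable instance with probability at least $2/3-o(1)$. It never accepts a $\gamma$-unsatisfiable one.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Unless P$\,=\,$NP, no polynomial-time method that tolerates inverse-polynomial noise can fit the FROG trace of every bandlimited pulse with a relative amplitude error bounded away from one. Recording all the delays or smoothing the objective does not change this. A global guarantee of this kind must therefore use a property of the pulse beyond a band limit and identifiability.

The hard pulses are long and have sparse, highly structured spectra, so the results are consistent with the success of existing algorithms on laboratory pulses. They also leave open the complexity of recovery from exact or exponentially accurate traces, and the approximation threshold for the intensity least-squares error. It would be useful to identify physically natural classes of pulses for which the hardness disappears.

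\appendices

\section{Proof of Proposition~\ref{prop:base}}
\label{app:base}

The signal will consist of a sparse part that stores the assignment and five fixed gates. The cross terms with the gates reveal the Walsh magnitudes of the sparse part along rows and columns, and these magnitudes enforce the constraints.

\subsection{The Support}

Let $\chi(u):=(-1)^{u+u^2}$ for $u\in\F_4$. The additive characters of $\F_4$ are the functions $u\mapsto\chi(\lambda u)$, $\lambda\in\F_4$.

For each set $J$ of the instance, name its variables $\nu(J,u,1)$, $u\in\F_4$. Introduce one new variable $\nu_J$, and put $\nu(J,u,0):=\nu_J$ for all $u$. A \textit{port} is a triple $o=(J,u,v)$ with $v\in\{0,1\}$.

Let $U$ be the $\F_2$-vector space with basis symbols $c_{J,t}$, for $t\in\F_4^*$, and $c_o$, for ports $o$. Let $V$ be the direct sum of the space with basis symbols $r_{J,t}$ and $r_\nu$, and of one copy $\iota_J(\F_4^2)$ of $\F_4^2$ for each $J$. The set $\mathcal P\subset U\times V$ consists of the \textit{block points}
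\begin{equation*}
\big(c_{J,t},\,r_{J,t}+\iota_J(u,v)\big),\qquad t\in\F_4^*,\quad u,v\in\F_4,
\end{equation*}
and, for each port $o=(J,u,v)$, the two \textit{wire points}
\begin{equation*}
\big(c_o,\,r_{J,1}+\iota_J(u,v)\big),\qquad\big(c_o,\,r_{\nu(o)}\big).
\end{equation*}
Thus $|\mathcal P|=64m$. We view $U$ and $V$ as subspaces of $U\times V$. Cosets of $U$ are \textit{rows}, cosets of $V$ are \textit{columns}, and both are \textit{lines}. A block column has 16 points of $\mathcal P$, a wire column has two, and a row has at most four.

The set $\mathcal P$ has the following property:
\begin{itemize}
\item[($*$)] four distinct points of $\mathcal P$ with sum zero are block points of a single set $J$.
\end{itemize}
Indeed, the column symbols are independent. The four points therefore split into two pairs, each within a column, with the same nonzero difference. The difference within the wire column $c_o$ is $r_{J,1}+\iota_J(u,v)+r_{\nu(o)}$, and it occurs for no other pair within a column. Differences within a block column lie in $\iota_J(\F_4^2)$, and so determine $J$.

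Next we shrink $U$ and $V$. In each space, list the $O(m^4)$ nonzero vectors that are sums of at most four coordinates of points of $\mathcal P$. As long as some nonzero vector is missing from the list, pass to the quotient by that vector. This takes polynomial time and ends with $|U|,|V|=O(m^4)$. No listed vector becomes zero. Hence the incidences between points and lines, the injectivity of $\iota_J$, and property ($*$) are preserved. We keep the same notation for the quotients, and fix bases in them.

\subsection{The Signal of a Satisfying Assignment}

Let $s$ be a satisfying assignment. The six sign vectors on $\F_4$ with sum zero are the nontrivial characters and their negatives. Thus
\begin{equation*}
s(\nu(J,u,1))=s_J\,\chi(\lambda_Ju)
\end{equation*}
for a sign $s_J$ and some $\lambda_J\in\F_4^*$. Set $s(\nu_J):=s_J$. Define $f$ on $U\times V$ to be $s_J\chi(\lambda_Jtuv)$ at the block points, $s(\nu(o))$ at both wire points of $o$, and zero elsewhere.

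Call a quantity \textit{known} if it is given by a polynomial-time rule that uses the instance but not $s$. For a function $h$ and a coset $K$ of a subspace $W\in\{\{0\},U,V\}$, put
\begin{equation*}
M_K^h(\xi):=\Big|\sum_{j\in K}h(j)(-1)^{j\cdot\xi}\Big|.
\end{equation*}

\begin{lemma}
\label{lem:known}
The functions $M_K:=M_K^f$ and $|\B(f,f)|$ are known.
\end{lemma}
\begin{proof}
If $K$ is a point, a row or a wire column, then $f$ is a constant sign on $K\cap\mathcal P$, so $M_K=M_K^{\one_{\mathcal P}}$. If $K$ is a block column, then $M_K\equiv4$, because
\begin{equation}
\Big|\sum_{u,v\in\F_4}\chi(\lambda uv+\alpha u+\alpha'v)\Big|=4\qquad(\lambda\ne0).
\label{eq:bent}
\end{equation}

Now consider $\Sigma:=\sum_jf(j)f(j+k)(-1)^{j\cdot\xi}$. It is known for $k=0$. It vanishes if $k\cdot\xi=1$ or $k\notin\mathcal P+\mathcal P$. In the remaining cases, if exactly one unordered pair of points has sum $k$, then $|\Sigma|=2$. Otherwise, by ($*$), all such pairs consist of block points of one set $J$, and there are two possibilities.

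If $k$ joins the columns $c_{J,t}$ and $c_{J,t'}$ with $t\ne t'$, then \eqref{eq:bent} with $\lambda=\lambda_J(t+t')$ gives $|\Sigma|=8$.

If $k=(0,\iota_J(u_0,v_0))$, write the restriction of $(-1)^{j\cdot\xi}$ to $\iota_J(\F_4^2)$ as $\chi(\alpha u+\alpha'v)$. The column $c_{J,t}$ contributes $\pm16$ if $(\alpha,\alpha')=\lambda_Jt\,(v_0,u_0)$, and zero otherwise. As $t$ ranges over $\F_4^*$, so does $\lambda_Jt$. Hence $|\Sigma|=16$ if $(\alpha,\alpha')\in\F_4^*\,(v_0,u_0)$, and $\Sigma=0$ otherwise.
\end{proof}

Let $g_W:=|W|^{-1/2}\one_W$. From \eqref{eq:B},
\begin{equation}
|\B(h,g_W)(k,\xi)|=(|U||V||W|)^{-1/2}M^h_{k+W}(\xi).
\label{eq:gate}
\end{equation}
Define six unit vectors by
\begin{gather*}
x_0:=f/\sqrt{64m},\qquad x_1:=g_{\{0\}},\\
x_2=x_3:=g_U,\qquad x_4=x_5:=g_V.
\end{gather*}
Let $G:=\F_2^5\times U\times V$, whose dimension is $d=\Theta(\log m)$. Let $\ell_0:=0$, and let $\ell_1,\dots,\ell_5$ be the standard basis of $\F_2^5$. Put $\pi_0:=3/4$ and $\pi_1=\dots=\pi_5:=1/20$. The signal $x\in\CC^G$ is given by $x(\ell_i,\cdot):=\sqrt{\pi_i}\,x_i$, and is zero elsewhere.

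We claim that $q:=|\B(x,x)|^2$ is known. Write its argument as $((\kappa,k),(\zeta,\xi))$ with $\kappa,\zeta\in\F_2^5$. The sums $\ell_i+\ell_j$ with $i<j$ are distinct. For $\kappa=\ell_i+\ell_j$,
\begin{equation}
q=\tfrac18\,\pi_i\pi_j\,|\B(x_i,x_j)(k,\xi)|^2\,\one_{\{\kappa\cdot\zeta=k\cdot\xi\}},
\label{eq:cross}
\end{equation}
which is known by Lemma~\ref{lem:known} and \eqref{eq:gate}. For all other nonzero $\kappa$ we have $q=0$. For $\kappa=0$,
\begin{equation}
q=\tfrac1{32}\Big|\sum_{i=0}^5(-1)^{\ell_i\cdot\zeta}\pi_i\,\B(x_i,x_i)(k,\xi)\Big|^2.
\label{eq:auto}
\end{equation}
The term $\B(g_W,g_W)$ vanishes outside $W\times W^\perp$. Outside these three sets, \eqref{eq:auto} depends only on $|\B(f,f)|$, which is known. On $W\times W^\perp$, the sign $(-1)^{j\cdot\xi}$ is constant on each coset $K$ of $W$. Thus $\B(f,f)(k,\xi)$ is a known linear combination of the autocorrelations $\sum_{j\in K}f(j)f(j+k)$. These are the Walsh coefficients of $M_K^2$, so they are known too. This proves the claim.

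For an arbitrary instance, define $M_K$ and $q$ by the same rules, and rescale the part $\kappa=0$ of $q$ so that its mass is $\sum_i\pi_i^2$. This part is nonzero at the origin, and the rescaling changes nothing for a satisfiable instance. By Parseval's identity on each coset, the part $\kappa=\ell_i+\ell_j$ always has mass $2\pi_i\pi_j$. The rules give rational numbers, and they give zero when $\kappa\cdot\zeta+k\cdot\xi=1$. Hence $q$ is a rational target, and it is realizable if the instance is satisfiable.

\subsection{Unsatisfiable Instances}

Suppose that no constant $\beta<1$ works. Then there is a sequence of $\gamma$-unsatisfiable instances with $\val(q)\to1$, and $o(1)$ will refer to this sequence. For probability vectors $q,q'$, the three statements $\sum\sqrt{qq'}\to1$, $\|\sqrt q-\sqrt{q'}\|_2\to0$ and $\|q-q'\|_1\to0$ are equivalent.

\textit{1) A single vector fits the target.} Let $\rho,\sigma$ attain \eqref{eq:val}. The vectors $b_a$ in the support of $q$ are symmetric tensors, so the Cauchy--Schwarz inequality gives $\val(q)^2\le(1+\tr\rho\sigma)/2$. Thus $\tr\rho\sigma\to1$. The largest eigenvalue of $\rho$ then tends to one. If $y$ is a corresponding unit eigenvector, both $\rho$ and $\sigma$ are within $o(1)$ of $yy^H$ in trace norm. Therefore
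\begin{equation}
\big\||\B(y,y)|^2-q\big\|_1=o(1).
\label{eq:fit}
\end{equation}
This relation survives changing $y$ by $o(1)$ in norm, translating it, or multiplying it by a character.

\textit{2) The weights are correct.} Let $\pi'(\kappa):=\|y(\kappa,\cdot)\|_2^2$, and regard $\pi$ as a distribution on $\F_2^5$. The $\kappa$-marginal of \eqref{eq:fit} gives $\pi'*\pi'=\pi*\pi+o(1)$. In particular, $\max\pi'\ge\sum_\kappa\pi'(\kappa)^2\ge9/16-o(1)$. Translate $y$ so that the maximum is at zero. The Walsh transforms of $\pi$ and $\pi'$ are then positive, and their squares agree up to $o(1)$. Hence $\pi'=\pi+o(1)$.

We may thus assume that $y(\ell_i,\cdot)=\sqrt{\pi_i}\,y_i$ with unit vectors $y_i$, and that $y$ vanishes elsewhere. By \eqref{eq:cross}, each $|\B(y_i,y_j)|$ with $i<j$ is within $o(1)$, in $\ell_2$, of the array prescribed for $|\B(x_i,x_j)|$.

\textit{3) The gates are correct.} The mass of $|\B(y_i,y_j)|^2$ on $\{k\in W\}$ equals $\sum_K\|y_i\one_K\|_2^2\|y_j\one_K\|_2^2$, where $K$ runs over the cosets of $W$. It can tend to one only if both vectors concentrate on a single common coset. So $y_1,y_2,y_3$ concentrate on one row, and $y_1,y_4,y_5$ concentrate on one column. After a translation and a change of size $o(1)$, they are supported on $U$ and on $V$, respectively.

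The mass of $|\B(y_2,y_3)|^2$ on $\{\xi\in U^\perp\}$ is now $\sum|\hat y_2|^2|\hat y_3|^2$, where the hat is the unitary Walsh transform on $U$. This mass tends to one. Hence $y_2$ is within $o(1)$ of a multiple of a character of $U$. The same holds for $y_4$ on $V$. Multiplying $y$ by one character of $U\times V$ removes both characters. We may therefore assume that $y_1,y_2,y_4$ are unimodular multiples of $g_{\{0\}},g_U,g_V$.

\textit{4) Decoding.} Let $h:=\sqrt{64m}\,y_0$. By \eqref{eq:gate}, for each of the three subspaces $W$,
\begin{equation}
\sum_K\EE_\xi\big(M^h_K(\xi)-M_K(\xi)\big)^2=o(m),
\label{eq:lines}
\end{equation}
where $\xi$ is uniform. The case $W=\{0\}$ says that $\||h|-\one_{\mathcal P}\|_2^2=o(m)$. So we may assume that $|h|=\one_{\mathcal P}$.

Each summand of \eqref{eq:lines} now depends on $\xi$ through at most 16 linear forms. Its maximum over $\xi$ is thus at most $2^{16}$ times its mean. By Markov's inequality, all but $o(m)$ lines satisfy $M_K^h=M_K+o(1)$, uniformly in $K$ and $\xi$. Call these lines good. On a good row or wire column, taking $\xi=0$ shows that the values of $h$ on $\mathcal P$ agree up to $o(1)$.

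For each variable $\nu$, let $\omega_\nu$ be the value of $h$ at one point of $\mathcal P$ in the row $r_\nu$. A line meets the block and wire points of at most three sets. So, for all but $o(m)$ sets $J$, every line through the points of $J$ is good. Fix such a set, and let $h_J(u,v)$ be the values of $h$ on the column $c_{J,1}$. Following the wires gives
\begin{equation*}
h_J(u,v)=\omega_{\nu(J,u,v)}+o(1),\qquad v\in\{0,1\}.
\end{equation*}
All Walsh magnitudes of $h_J$ are $4+o(1)$, so Parseval's identity in $v$ gives
\begin{equation*}
\sum_{v\in\F_4}\Big|\sum_{u\in\F_4}h_J(u,v)\Big|^2=16+o(1).
\end{equation*}
The term $v=0$ is already $|4\omega_{\nu_J}|^2+o(1)=16+o(1)$. Hence $\sum_u\omega_{\nu(J,u,1)}=o(1)$.

Four unit complex numbers with sum zero form two antipodal pairs. By compactness, the four numbers $\omega_{\nu(J,u,1)}$ form two pairs that are antipodal up to $o(1)$. Draw a uniformly random line through the origin of $\CC$, and give $\nu$ the sign of the side on which $\omega_\nu$ lies. This satisfies $J$ with probability $1-o(1)$. Some assignment therefore fails on only $o(m)$ sets, which is a contradiction. \hfill$\square$

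\section{Proof of Proposition~\ref{prop:amp}}
\label{app:amp}

Let $\mathcal H:=\CC^G$, and call the factors of $\mathcal H^{\otimes n}$ \textit{registers}. For a matrix $\rho$ on $\mathcal H^{\otimes n}$ and a set $I$ of registers, $\rho_I$ denotes its partial trace over the other registers. Put $v_n:=\val(q^{\otimes n})$ and $v_0:=1$. Summing over the index of one register in \eqref{eq:val} and applying the Cauchy--Schwarz inequality shows that $v_n\le v_{n-1}$.

On $\mathcal H^{\otimes n}\otimes\mathcal H^{\otimes n}$, let $\mathsf S_i$ exchange the two copies of register $i$, and let $\Pi_n:=\prod_i(\mathrm{Id}+\mathsf S_i)/2$. Recall that
\begin{equation}
\tr\Big[(\rho\otimes\sigma)\prod_{i\in I}\mathsf S_i\Big]=\tr(\rho_I\sigma_I).
\label{eq:swap}
\end{equation}
Every basis vector in the support of $q^{\otimes n}$ lies in the range of the projection $\Pi_n$. Hence any pair $\rho,\sigma$ that attains $v_n$ satisfies
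\begin{equation}
v_n^2\le\tr[\Pi_n(\rho\otimes\sigma)].
\label{eq:pass}
\end{equation}
We first show that an optimal $\rho$ has small overlap with product vectors. We then show that this makes the right-hand side of \eqref{eq:pass} small.

\begin{lemma}
\label{lem:overlap}
Let $\rho,\sigma$ attain $v_n$, let $I$ be a set of $t$ registers, and let $u=\bigotimes_{i\in I}u_i$ with unit vectors $u_i$. Then
\begin{equation*}
u^H\rho_Iu\le\big(\beta^t\,v_{n-t}/v_n\big)^2.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\mathcal K$ be an auxiliary finite-dimensional space. For $y,z\in\mathcal H^{\otimes n}\otimes\mathcal K$, let $T_a(y,z)\in\mathcal K\otimes\mathcal K$ be the contraction of $y\otimes z$ with $b_{a_1}\otimes\dots\otimes b_{a_n}$. Put
\begin{equation*}
\Phi_n(y,z):=\sum_a\sqrt{q^{\otimes n}(a)}\;\|T_a(y,z)\|_2 .
\end{equation*}
For unit vectors, this is the sum in \eqref{eq:val} at the partial traces of $yy^H$ and $zz^H$ over $\mathcal K$. Thus $\Phi_n(y,z)\le v_n\|y\|_2\|z\|_2$.

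Suppose that $y=u_1\otimes y'$. Contracting the first register with $b_{a_1}$ leaves a product $y'\otimes z_{a_1}$. By \eqref{eq:val}, applied to $u_1u_1^H$ and the first register of $z$, we have $\sum_{a_1}\sqrt{q(a_1)}\|z_{a_1}\|_2\le\beta\|z\|_2$. Moreover,
\begin{equation*}
\Phi_n(y,z)=\sum_{a_1}\sqrt{q(a_1)}\;\Phi_{n-1}(y',z_{a_1}).
\end{equation*}
Induction on $t$ now gives, for all $y'$ and $z$,
\begin{equation}
\Phi_n(u\otimes y',z)\le\beta^tv_{n-t}\|y'\|_2\|z\|_2.
\label{eq:factor}
\end{equation}

Choose $\mathcal K$ and unit vectors $y,z$ whose partial traces are $\rho,\sigma$. Choose unit vectors $e_a$ with $e_a^HT_a(y,z)=\|T_a(y,z)\|_2$. The linear functional
\begin{equation*}
\Lambda(y''):=\sum_a\sqrt{q^{\otimes n}(a)}\;e_a^HT_a(y'',z)
\end{equation*}
satisfies $|\Lambda(y'')|\le\Phi_n(y'',z)\le v_n\|y''\|_2$ and $\Lambda(y)=v_n$. Hence $\Lambda(y'')=v_n\,y^Hy''$. Take $y''=(uu^H\otimes\mathrm{Id})y$. By \eqref{eq:factor},
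\begin{equation*}
v_n\|y''\|_2^2\le\beta^tv_{n-t}\|y''\|_2 .
\end{equation*}
Since $\|y''\|_2^2=u^H\rho_Iu$, the lemma follows.
\end{proof}

A density matrix on two registers is \textit{separable} if it is a convex combination of matrices $uu^H$ with $u$ a unit product vector.

\begin{lemma}
\label{lem:mono}
For every density matrix $\sigma$ on $\mathcal H^{\otimes n}$ and every register $i$, there are separable matrices $\tau_j$ such that $\sum_{j\ne i}\|\sigma_{\{i,j\}}-\tau_j\|_\Fr^2\le3$.
\end{lemma}
\begin{proof}
First let $\varsigma$ be a density matrix on two registers, and put $\Delta:=\varsigma-\varsigma_1\otimes\varsigma_2$. Let $g$ be a standard complex Gaussian vector in $\mathcal H$, so that $\EE gg^H=\mathrm{Id}$. To \textit{measure} the second register means to draw $g$ with density $p_g:=g^H\varsigma_2g$ relative to the Gaussian law, contract that register with $g$, and normalize the trace. This leaves the first register in the state $\varsigma_1+\Delta_g/p_g$, where $\Delta_g:=(\mathrm{Id}\otimes g)^H\Delta(\mathrm{Id}\otimes g)$. The mean of the new state is $\varsigma_1$.

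For a traceless Hermitian matrix $X$, Wick's formula gives
\begin{align*}
\EE(g^HXg)^2&=\tr X^2,\\
\EE\,p_g(g^HXg)^2&=\tr X^2+2\tr(\varsigma_2X^2)\le3\tr X^2.
\end{align*}
Expand $\Delta$ in an orthonormal basis of Hermitian matrices on the first register. Its coefficients are traceless Hermitian matrices on the second. Therefore $\EE\|\Delta_g\|_\Fr^2=\|\Delta\|_\Fr^2$ and $\EE\,p_g\|\Delta_g\|_\Fr^2\le3\|\Delta\|_\Fr^2$. By the Cauchy--Schwarz inequality, the mean squared change of the first register is
\begin{equation}
\EE\big[\|\Delta_g\|_\Fr^2/p_g\big]\ge\tfrac13\|\Delta\|_\Fr^2.
\label{eq:increment}
\end{equation}

Now start from $\sigma$ and measure the registers $j\ne i$ one after another. The successive states of register $i$ form a martingale with Frobenius norm at most one. Its mean squared increments thus sum to at most one. Let $\varsigma^{(j)}$ be the random state of registers $i,j$ just before $j$ is measured. Its mean is $\sigma_{\{i,j\}}$. Let $\tau_j$ be the mean of $\varsigma^{(j)}_1\otimes\varsigma^{(j)}_2$, which is separable. By Jensen's inequality and \eqref{eq:increment}, $\|\sigma_{\{i,j\}}-\tau_j\|_\Fr^2$ is at most three times the mean squared increment at step $j$. Summing over $j$ completes the proof.
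\end{proof}

\subsection{Proof of Part 1)}

Let $\rho,\sigma$ attain $v_n$, with $n\ge2$. The $\mathsf S_i$ are commuting involutions, so $\Pi_n\preceq(n^{-1}\sum_i\mathsf S_i)^2$. By \eqref{eq:swap} and \eqref{eq:pass},
\begin{equation*}
v_n^2\le\frac1n+\frac1{n^2}\sum_{i\ne j}\tr\big(\rho_{\{i,j\}}\sigma_{\{i,j\}}\big).
\end{equation*}
Replace each $\sigma_{\{i,j\}}$ by its separable approximation from Lemma~\ref{lem:mono}. Since $\|\rho_{\{i,j\}}\|_\Fr\le1$, the right-hand side changes by at most $\sqrt{3/n}$. Lemma~\ref{lem:overlap} with $t=2$ then yields
\begin{equation}
v_n^2\le\beta^4\,(v_{n-2}/v_n)^2+3/\sqrt n.
\label{eq:recursion}
\end{equation}

Choose an integer $r$, depending only on $\beta$, such that $\beta^{4-3/r}+3/\sqrt{2r}\le\beta^3$. We claim that $v_{4r}\le\beta^{3/2}$. Suppose not. The $r$ ratios $v_{n-2}/v_n$, for $n=2r+2,2r+4,\dots,4r$, have product at most $\beta^{-3/2}$. So one of them is at most $\beta^{-3/(2r)}$. For that $n$, \eqref{eq:recursion} gives $v_{4r}^2\le v_n^2\le\beta^3$, a contradiction.

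The claim applies again to the target $q^{\otimes4r}$, with $\beta^{3/2}$ in place of $\beta$. After a number of repetitions that depends only on $\beta$ and $\eta$, the bound is below $\eta$. \hfill$\square$

\subsection{Proof of Part 2)}

For a positive semidefinite $\rho$ on $\mathcal H^{\otimes n}$, let $\omega(\rho)$ be the maximum of $u^H\rho u$ over unit vectors $u=u_1\otimes\dots\otimes u_n$, and let
\begin{equation*}
P(\rho):=\tr[\Pi_n(\rho\otimes\rho)]=2^{-n}\sum_I\|\rho_I\|_\Fr^2 .
\end{equation*}
The last expression shows that $\sqrt P$ is a Euclidean norm. Put $\theta:=1/(4d^4)$. We claim that
\begin{equation}
P(\rho)\le\Upsilon^n(\tr\rho)^{2-\theta}\omega(\rho)^\theta,
\label{eq:inverse}
\end{equation}
where $\Upsilon:=\exp(c_1\theta/\sqrt d)$ for an absolute constant $c_1>0$.

The case $n=0$ is trivial. For the inductive step, assume that $\tr\rho=1$. For a unit vector $u\in\mathcal H$, let $\rho^u:=(u\otimes\mathrm{Id})^H\rho(u\otimes\mathrm{Id})$ and $p(u):=\tr\rho^u$. Since $\omega(\rho^u)\le\omega(\rho)$, the inductive hypothesis gives
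\begin{equation}
P(\rho^u)\le\Upsilon^{n-1}\omega(\rho)^\theta\,p(u)^{2-\theta}.
\label{eq:indhyp}
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_{\{1\}}$, with orthonormal eigenvectors $e_i$, and put $t:=1-\lambda_1$.

Suppose that $t\ge d^{-3}$. Let $du$ be the invariant measure on the unit sphere of $\mathcal H$ with total mass $2^d(2^d+1)/2$. Then $\Pi_1=\int(uu^H)^{\otimes2}du$, so $P(\rho)=\int P(\rho^u)\,du$. Also,
\begin{equation*}
\int p^2\,du=\frac{1+\sum_i\lambda_i^2}2\le1-\frac t2,\qquad\int p\,du\le2^d.
\end{equation*}
H\"older's inequality gives $\int p^{2-\theta}du\le(1-t/2)^{1-\theta}2^{d\theta}\le1$. Thus \eqref{eq:inverse} follows from \eqref{eq:indhyp}.

Suppose that $t<d^{-3}$. Dropping the first factor of $\Pi_n$ gives $P(\rho)\le P(\sum_i\rho^{e_i})$. By the triangle inequality and \eqref{eq:indhyp},
\begin{equation*}
P(\rho)\le\Upsilon^{n-1}\omega(\rho)^\theta\Big(\sum_i\lambda_i^{1-\theta/2}\Big)^2.
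\end{equation*}
The sum equals one if $t=0$. Otherwise, concavity and the bound $e^s-1\le se^s$ give
\begin{align*}
\sum_i\lambda_i^{1-\theta/2}&\le1-(1-\theta/2)t+t\,(2^d/t)^{\theta/2}\\
&\le1+\tfrac\theta2t+\tfrac\theta2\,t\,(2^d/t)^{\theta/2}\ln(2^d/t)\\
&=1+O(\theta d\sqrt t)=1+O(\theta/\sqrt d).
\end{align*}
This proves \eqref{eq:inverse}.

Finally, let $\rho,\sigma$ attain $v_n$. By \eqref{eq:pass} and the Cauchy--Schwarz inequality, $v_n^2\le\sqrt{P(\rho)P(\sigma)}\le\sqrt{P(\rho)}$. Lemma~\ref{lem:overlap}, applied to all $n$ registers, gives $\omega(\rho)\le(\beta^n/v_n)^2$. Hence
\begin{equation*}
v_n^{2+\theta}\le\exp\Big(\theta n\Big(\ln\beta+\frac{c_1}{2\sqrt d}\Big)\Big),
\end{equation*}
which proves part 2) for large $d$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:transfer}}
\label{app:transfer}

We extend a binary signal periodically to $\Z^D$, multiply it by a smooth envelope, and map the result linearly into the spectrum of a pulse.

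\subsection{The Trace in Terms of the Spectrum}

For $y,z\in\CC^{\Z_N}$, $k\in\Z_N$ and $p\in\Z_R$, define
\begin{equation*}
A_N(y,z)(k,p):=\sum_{j\in\Z_N}y(j)z(k-j)\,\ee(jp/R).
\end{equation*}
If $\bx[n]=N^{-1/2}\sum_jy(j)\ee(jn/N)$, then $\sqrt{\bZ_\bx}=|A_N(y,y)|$. On such arrays we use the norm $\|F\|^2:=R^{-1}\sum_{k,p}|F(k,p)|^2$ and its inner product.

Each residue class modulo $R$ has $L$ elements in $\Z_N$. Parseval's identity in $p$ and the Cauchy--Schwarz inequality therefore give
\begin{equation}
\frac1R\sum_p|A_N(y,z)(k,p)|^2\le L\sum_j|y(j)|^2|z(k-j)|^2.
\label{eq:upper}
\end{equation}
Parseval's identity in $k$, applied to \eqref{eq:trace}, gives
\begin{equation}
\|A_N(y,y)\|^2=L\sum_{c\in\Z_L}\Big(\sum_{n\equiv c\ (L)}|\bx[n]|^2\Big)^2\ge\|y\|_2^4.
\label{eq:lower}
\end{equation}

For $y,z\in\ell_2(\Z^D)$, $k\in\Z^D$ and $\tau\in\TT^D$, define similarly
\begin{equation*}
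A(y,z)(k,\tau):=\sum_{j\in\Z^D}y(j)z(k-j)\,\ee(j\cdot\tau).
\end{equation*}
With $\hat y(\theta):=\sum_jy(j)\ee(j\cdot\theta)$, this is the $k$th Fourier coefficient of $\theta\mapsto\hat y(\theta+\tau)\hat z(\theta)$. We write $Q_r:=[-r,r]^D\subset\TT^D$, and $\bar j\in\F_2^D$ for the residue of $j$ modulo two.

\subsection{Construction}

Let $s:=26C+4$ and $T:=M^D$. The integer $M$ is a sufficiently large constant, depending only on $L$ and $C$. Put $\langle j\rangle:=\prod_i(1+|j_i|)$ and
\begin{equation*}
H_r:=\{j\in\Z^D:\langle j\rangle\le T^r\}.
\end{equation*}
These sets are symmetric, and $H_r+H_{r'}\subset H_{r+r'}$. Since $\sum_j\langle j\rangle^{-2}\le3^D$, we have $|H_r|\le T^{2r+1}$.

Choose $a_1,\dots,a_D\in\{1,\dots,|H_8|\}$ successively so that $\phi(j):=a\cdot j$ is nonzero for every nonzero $j\in H_8$. This is possible because each such $j$ excludes at most one value, at its last nonzero coordinate. On $H_8$ we have $|\phi(j)|\le|H_8|\langle j\rangle\le T^{25}$. Set $R:=T^{26}$ and $N:=LR$. Then
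\begin{equation}
\frac1R\sum_{p\in\Z_R}\ee(j\cdot pa/R)=\one_{\{j=0\}}\qquad(j\in H_8).
\label{eq:quadrature}
\end{equation}
In particular, $\phi$ is injective on $H_4$ modulo $R$, and hence modulo $N$.

For a function $F$ on $\Z^D\times\TT^D$, define the sampled array $\mathcal SF$ by
\begin{equation*}
(\mathcal SF)(\phi(k),p):=F(k,pa/R),\qquad k\in H_2,
\end{equation*}
and by zero at frequencies outside $K:=\phi(H_2)\subset\Z_N$. Since $\|\mathcal SF\|\le\sum_k\sup_\tau|F(k,\tau)|$,
\begin{equation}
\|\mathcal SA(y,z)\|\le\|y\|_1\|z\|_1.
\label{eq:l1}
\end{equation}

Let $E$ be the unit vector in $\ell_2(\Z^D)$ that is a positive multiple of $\prod_i\operatorname{sinc}^s(j_i/(16s))$, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. By Poisson summation, $\hat E$ is supported in $Q_{1/32}$. Hence $A(E,E)(k,\cdot)$ is supported in $Q_{1/16}$. In particular, $A(E,E)(0,\xi/2)=0$ for nonzero $\xi\in\F_2^D$. Since $E$ is even, this means that
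\begin{equation}
\sum_{\bar j=\alpha}E(j)^2=2^{-D}\qquad(\alpha\in\F_2^D).
\label{eq:classes}
\end{equation}

Let $E_0:=E\one_{H_1}$. We have $|E(j)|\le c_s^D\langle j\rangle^{-s}$ for a constant $c_s$. Thus $\|E\|_1\le(3c_s)^D$ and $\|E-E_0\|_1\le(3c_s)^DT^{2-s}$. For large $M$,
\begin{equation}
2^{D+1}\|E\|_1\|E-E_0\|_1\le\epsilon_0:=T^{3-s}=R^{-C}/T.
\label{eq:tail}
\end{equation}

For $\kappa,\xi\in\F_2^D$, put
\begin{equation*}
F_{\kappa,\xi}(k,\tau):=2^{D/2}\,\one_{\{\bar k=\kappa\}}\,A(E,E)(k,\tau+\xi/2).
\end{equation*}
These functions have disjoint supports. Define
\begin{equation}
w:=\sum_{\kappa,\xi}\sqrt{q(\kappa,\xi)}\;|\mathcal SF_{\kappa,\xi}|.
\label{eq:w}
\end{equation}

We check the normalization. By the bound behind \eqref{eq:l1} and by \eqref{eq:tail}, replacing $E$ with $E_0$ changes $\mathcal SF_{\kappa,\xi}$ by at most $\epsilon_0$ in norm. After this replacement, \eqref{eq:quadrature} shows that the norm is
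\begin{equation*}
\Big(2^D\sum_{\bar j+\bar j'=\kappa}E_0(j)^2E_0(j')^2\Big)^{1/2}.
\end{equation*}
This is within $\epsilon_0$ of the same expression for $E$, which equals one by \eqref{eq:classes}. Hence each $\|\mathcal SF_{\kappa,\xi}\|$, and therefore also $\|w\|$, is within $2\epsilon_0$ of one.

Each value of $A(E,E)$ is a product of $D$ one-dimensional series with polynomially decaying terms. So $w$ can be evaluated to accuracy $2^{-O(D)}$ in polynomial time. Compute a nonnegative rational array $w'$ with $\|w'-w\|\le\epsilon_0$, and output $\bZ[p,k]:=w'(k,p)^2$.

\subsection{Realizable Targets}

Suppose that $q=|\B(x,x)|^2$, and put $X(j):=2^{D/2}x(\bar j)E(j)$. This is a unit vector by \eqref{eq:classes}. Walsh inversion in \eqref{eq:B} gives
\begin{equation*}
A(X,X)=\sum_{\kappa,\xi}\B(x,x)(\kappa,\xi)\,F_{\kappa,\xi},
\end{equation*}
and so $|\mathcal SA(X,X)|=w$.

Let $X_0:=X\one_{H_1}$. Define $y\in\CC^{\Z_N}$ by $y(\phi(j)):=X_0(j)$ for $j\in H_1$, and by zero elsewhere. Then $A_N(y,y)=\mathcal SA(X_0,X_0)$. By \eqref{eq:l1} and \eqref{eq:tail}, $|A_N(y,y)|$ is within $\epsilon_0$ of $w$, and $\|y\|_2$ is within $\epsilon_0$ of one.

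The support of $y$ lies in $[-T^{25},T^{25}]$. Hence the unit-norm pulse $\bx$ with spectrum $y/\|y\|_2$ is bandlimited. It satisfies $\err_0(\bZ,\bx)=O(\epsilon_0)$, which is at most $N^{-C}$ for large $M$. This proves part 1).

\subsection{Arbitrary Pulses}

A competing pulse need not have the form just described. The following lemma, used once in time and once in frequency, reduces the problem to localized signals.

\begin{lemma}
\label{lem:peel}
Let $\Psi$ be a seminorm on an $L^2$ space, let $\mathcal F$ be a family of measurable sets, and let $\alpha,\alpha'>0$. Suppose that $\Psi(y)\le\alpha\|y\|_2$ whenever $y$ is supported in a member of $\mathcal F$. Suppose also that $\Psi(y)\le\alpha'\sup_{Y\in\mathcal F}\|y\one_Y\|_2$ for all $y$. Then $\Psi(y)\le2\sqrt{\alpha\alpha'}\,\|y\|_2$ for all $y$.
\end{lemma}
\begin{proof}
Let $\|y\|_2=1$ and $t:=\sqrt{\alpha/\alpha'}$. While the remaining part of $y$ has norm greater than $t$ on some member of $\mathcal F$, remove its restriction to that member. The removed pieces $y_i$ are orthogonal, so the process stops, and $\sum_i\|y_i\|_2\le t^{-1}\sum_i\|y_i\|_2^2\le t^{-1}$. Thus $\Psi(y)\le\alpha/t+\alpha't$.
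\end{proof}

\textit{1) A bound on $\Z^D$.} Let
\begin{align*}
\Omega_{\kappa,\xi}&:=\{(k,\tau):\bar k=\kappa,\ \tau\in\xi/2+Q_{1/10}\},\\
\Theta(y,z)&:=\sum_{\kappa,\xi}\sqrt{q(\kappa,\xi)}\;\|A(y,z)\|_{L^2(\Omega_{\kappa,\xi})}.
\end{align*}
We claim that all unit vectors $y,z\in\ell_2(\Z^D)$ satisfy
\begin{equation}
\Theta(y,z)\le2\sqrt{\val(q)}.
\label{eq:theta}
\end{equation}
Put $\Gamma:=\bigcup_\xi(\xi/2+Q_{1/10})$. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{align}
\Theta(y,z)^2&\le\int_\Gamma\int_{\TT^D}|\hat y(\theta+\tau)|^2|\hat z(\theta)|^2\,d\theta\,d\tau\nonumber\\
&\le\sup_\theta\|\hat y\one_{\theta+\Gamma}\|_2^2.
\label{eq:spread}
\end{align}

Next, suppose that $\hat y$ is supported in a translate of $\Gamma$. Multiplying $y$ and $z$ by a common character does not change $|A(y,z)|$, so we may assume that the translate is $\Gamma$ itself. Define vectors $y_\theta$ indexed by $\F_2^D$ by
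\begin{equation*}
y_\theta(\alpha):=\sum_{\bar j=\alpha}y(j)\ee(j\cdot\theta)=2^{-D}\sum_\xi(-1)^{\alpha\cdot\xi}\hat y(\theta+\xi/2),
\end{equation*}
and define $z_\theta$ in the same way. Then $y_\theta=0$ outside $\Gamma$. Also $y_{\theta+\xi/2}(\alpha)=(-1)^{\alpha\cdot\xi}y_\theta(\alpha)$, and likewise for $z$. It follows that
\begin{equation*}
\rho:=2^D\!\int_{Q_{1/4}}\!y_\theta y_\theta^H\,d\theta,\qquad\sigma:=2^D\!\int_{Q_{1/4}}\!z_\theta z_\theta^H\,d\theta
\end{equation*}
are density matrices.

The Fourier coefficients of $\theta\mapsto2^{D/2}\B(y_{\theta+\tau},z_\theta)(\kappa,\xi)$ are the numbers $\one_{\{\bar k=\kappa\}}A(y,z)(k,\xi/2+\tau)$. The modulus of this function has period $1/2$ in each coordinate. Therefore
\begin{multline*}
\|A(y,z)\|^2_{L^2(\Omega_{\kappa,\xi})}\\
=4^D\int_{Q_{1/4}}\int_{Q_{1/10}}|\B(y_{\theta+\tau},z_\theta)(\kappa,\xi)|^2\,d\tau\,d\theta.
\end{multline*}
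Here $\theta':=\theta+\tau$ lies in $Q_{7/20}$, and $\Gamma\cap Q_{7/20}=Q_{1/10}$. So the inner integral is at most the integral over $\theta'\in Q_{1/4}$. The whole expression is then at most $b_{(\kappa,\xi)}^H(\rho\otimes\sigma)b_{(\kappa,\xi)}$. By \eqref{eq:val}, $\Theta(y,z)\le\val(q)$ for such $y$. Together with \eqref{eq:spread}, Lemma~\ref{lem:peel}, applied to $\hat y$ and the translates of $\Gamma$, gives \eqref{eq:theta}.

\textit{2) Sampling.} Let $y$ and $z$ have norm at most one, and be supported in $H_2$ and $H_4$, respectively. We claim that
\begin{equation}
\langle w,|\mathcal SA(y,z)|\rangle\le4\sqrt{\val(q)}+2T^{-2}.
\label{eq:sampled}
\end{equation}
Fix a smooth function $\psi_1:\TT\to[0,1]$ that equals one on $[-1/16,1/16]$ and vanishes outside $[-1/10,1/10]$. Let $\psi(\tau):=\prod_i\psi_1(\tau_i)$, with Fourier coefficients $c_l$. For large $M$ we have $\sum_l|c_l|\langle l\rangle^3\le T$, and hence $\sum_{l\notin H_4}|c_l|\le T^{-11}$.

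For each $k$, the function $|A(y,z)(k,\cdot)|^2$ is a trigonometric polynomial with frequencies in $H_4$. The moduli of its coefficients sum to at most $(\sum_j|y(j)z(k-j)|)^2\le1$. By \eqref{eq:quadrature}, the average of
\begin{equation*}
\psi(\tau+\xi/2)\,|A(y,z)(k,\tau)|^2
\end{equation*}
over the points $\tau=pa/R$ differs from its integral by at most $T^{-11}$.

On the support of $F_{\kappa,\xi}$ we have $\psi(\tau+\xi/2)=1$. Sum over the at most $T^5$ points $k\in H_2$ with $\bar k=\kappa$, and apply the Cauchy--Schwarz inequality with $\|\mathcal SF_{\kappa,\xi}\|\le2$. This gives
\begin{equation*}
\langle|\mathcal SF_{\kappa,\xi}|,|\mathcal SA(y,z)|\rangle\le2\|A(y,z)\|_{L^2(\Omega_{\kappa,\xi})}+2T^{-3}.
\end{equation*}
Since $\sum\sqrt q\le2^D\le T$, the claim follows from \eqref{eq:w} and \eqref{eq:theta}.

\textit{3) A bound on $\Z_N$.} Fix a unit vector $z\in\CC^{\Z_N}$, and consider the seminorm $\Psi(y):=\langle w,|A_N(y,z)|\rangle$. The array $w$ vanishes at frequencies outside $K$. By \eqref{eq:upper},
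\begin{equation*}
\Psi(y)\le2\sqrt L\,\max_{t\in\Z_N}\|y\one_{t+K}\|_2.
\end{equation*}
Suppose that a unit vector $y$ is supported in a translate of $K$. Shifting $y$ and $z$ in opposite directions does not change $|A_N(y,z)|$, so we may assume that the translate is $K$. At frequencies in $K$, the array $A_N(y,z)$ then agrees with
\begin{equation*}
\mathcal SA\big((y\circ\phi)\one_{H_2},\,(z\circ\phi)\one_{H_4}\big).
\end{equation*}
Both arguments have norm at most one, because $\phi$ is injective on $H_4$. Thus \eqref{eq:sampled} bounds $\Psi(y)$. By Lemma~\ref{lem:peel}, every $y\in\CC^{\Z_N}$ satisfies
\begin{equation}
\langle w,|A_N(y,y)|\rangle=O\big(\val(q)^{1/4}+T^{-1}\big)\|y\|_2^2.
\label{eq:final}
\end{equation}

\textit{4) Smoothing.} Let the pulse $\bz$ have spectrum $y$, and put $g:=\sqrt{\bZ_\bz+\mu^2}$. Then $g\le|A_N(y,y)|+\mu$ entrywise. By \eqref{eq:lower}, $\|g\|\ge\|y\|_2^2$, and clearly $\|g\|\ge\mu\sqrt N$. The constant term contributes at most
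\begin{equation*}
\mu\|w\|\sqrt{|K|}\le2\sqrt{|K|/N}\,\|g\|\le T^{-1}\|g\|
\end{equation*}
to $\langle w,g\rangle$. Combining this with \eqref{eq:final} and $\|w'-w\|\le\epsilon_0$, we obtain
\begin{equation*}
\langle w',g\rangle=O\big(\val(q)^{1/4}+T^{-1}\big)\|g\|.
\end{equation*}
Since $\|w'\|\ge1/2$ and $T\ge2^D$, part 2) follows. \hfill$\square$

\end{document}
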